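# On the Capture of Efficient Learning: One Deviant Suffices in Every Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—Completely uncoupled learning algorithms allow players who see only their own actions and utilities to maximize welfare. Shah and Marden recently showed that each such algorithm admits some game in which some player gains by deviating. We show that in *every* interdependent game, *every* player can deviate and obtain their *highest possible* utility. The deviant does so by simulating fictitious players. The conclusion holds even if the algorithm is designed only for games with at most $2N-2$ players, where $N$ is the true number, or guarantees only an $\omega(1/N)$ fraction of the optimal welfare. Next, we give one deviation, with no parameters and no knowledge of the game or of the other players' algorithm, that achieves this against all such algorithms that are finite-state and ergodic. Finally, we construct a welfare-maximizing algorithm that limits the deviant. It shows that both thresholds are sharp, and it yields an exact description of the action profiles that a deviant can always enforce in a generic game.

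## I. Introduction

A wind farm or a wireless network is operated by many local controllers, and the performance of each depends on what the others do. Often this dependence is unknown, and a controller can measure only its own performance. The designer would nevertheless like the system to settle where total performance is highest.

Learning in games models the controllers as players and their performance as utilities. A learning algorithm that uses only a player's own actions and utilities is called *completely uncoupled* [1], [2]. Such algorithms can select efficient equilibria [3]. As Marden, Young, and Pao showed [4], they can also maximize *welfare*, the sum of the utilities, in all interdependent games.

These guarantees assume that everyone complies. Nonconforming players have been studied under particular dynamics [5], and a strategic player can secure a Stackelberg payoff against equilibrium-seeking heuristics [6] and no-regret learners [7]. Protective algorithms are known in some models [8], [9]. The closest work is that of Shah and Marden [10]. They show that a *deviant* whose algorithm is tuned to the game can obtain their highest utility against the algorithm of [4]. For an arbitrary welfare-maximizing algorithm, they exhibit a two-player game with a profitable deviation. This leaves open whether a better algorithm could confine the damage to a few games or to small gains.

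We first show that it cannot. Against any completely uncoupled algorithm that maximizes welfare in all interdependent games, any player in any such game can obtain their highest utility. In a generic game they can enforce any action profile at all. Much weaker efficiency guarantees have the same consequence.

Next, we show that against finite-state ergodic algorithms, the usual setting of stochastic stability, the deviant needs no information. One fixed learning algorithm works against all of them, in all interdependent games.

Finally, we determine how much protection is possible. Suppose that the algorithm need only work for at most $M$ players. Then the deviant can take over every $N$-player game, against every such algorithm, if and only if $M\ge 2N-2$. For each $M$, we characterize the profiles that the deviant can always enforce in a generic game.

Several ingredients come from earlier work. Posing as many agents is the Sybil or false-name attack [11], [12]. Afek, Rafaeli, and Sulamy [13] use it in message-passing networks, where they ask how well the network size must be known and obtain a threshold of the same form as ours for knowledge sharing on a ring. Our simulation extends the rescaling of utilities in the proof of [10, Theorem 6]. Our universal deviation combines Exp3 [14] with the idea of testing strategies over growing blocks [15], [16]. Our protective algorithm uses the moods of [4] and signals through utilities, as in [2], [9].

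## II. Model

We use the model of [10], with explicit definitions of long-run behavior.

### A. Games

A game $G$ has players $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements and a utility function $U_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. Let $\mathcal U_i$ be the image of $U_i$, and let $u_i^*=\max U_i$. The *welfare* and the *residual welfare* are
$$W=\sum_{i}U_i,\qquad W_{-j}=\sum_{i\ne j}U_i .$$
A profile $a$ is *residual-welfare-maximizing* if $a_{-j}$ maximizes $W_{-j}(a_j,\cdot)$.

**Definition 1** ([4]). A game is *interdependent* if, at every profile, every nonempty proper subset of the players can change its actions so as to change the utility of some player outside the subset.

A game is *generic* if all the functions $U_i$ and $W_{-i}$ are injective. For given action sets, the generic games form an open set of full measure. Any game with injective utilities is interdependent.

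### B. Learning Algorithms

The game is repeated at times $t=1,2,\dots$. A *completely uncoupled* algorithm chooses $a_i(t)$ using only $\mathcal A_i$, private randomization, and the history $\{a_i(\tau),U_i(a(\tau))\}_{\tau<t}$. It may depend on a parameter $\varepsilon\in(0,1)$. Unless stated otherwise, all algorithms below are completely uncoupled.

Given the players' algorithms and a function $h:\mathcal A\to[0,1]$, put
$$\Lambda^-(h)=\liminf_{\varepsilon\to0}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\,h(a(t)),$$
and define $\Lambda^+(h)$ with upper limits. The *long-run utility* of player $i$ is $\Lambda^-(U_i)$. The players are *led to* $S\subseteq\mathcal A$ if $\Lambda^-(\mathbf 1_S)=1$. This is implied by each of the notions used in [10]: convergence of play, almost sure convergence, and stochastic stability [17].

A *machine* consists of an initial state, an action distribution for each state, and a finitely supported distribution of the next state for each state, action, and utility. An algorithm is *finite-state* if, for every $\varepsilon$ and action set, it is a machine that can reach only finitely many states when actions are arbitrary and utilities range over a finite set. We write $\mathcal Z_i$ for the states reachable with utilities in $\mathcal U_i$. Self-play is then a Markov chain on $\prod_i\mathcal Z_i$.

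### C. Welfare-Maximizing Learning

**Definition 2.** Let $M\in\{2,3,\dots,\infty\}$, and let $\rho=(\rho_N)_{N\ge2}$ have entries in $(0,1]$. An algorithm $F$ is

- *$M$-efficient* if, in every interdependent game with at most $M$ players, self-play leads to the maximizers of $W$;
- *$\rho$-efficient* if, for every $N$ and every $N$-player interdependent game, self-play leads to $\{a:W(a)\ge\rho_N\max W\}$.

In either case, $F$ is *ergodic* if it is finite-state and its self-play chain has a unique stationary distribution, for every $\varepsilon$, in each game covered by its guarantee.

For example, the algorithm of [4] with experimentation exponent $c\ge2$ is ergodic and $\lfloor c\rfloor$-efficient. Proposition 6 below provides an ergodic $\infty$-efficient algorithm. The result that we strengthen is the following.

**Theorem 1** ([10, Theorem 6]). *For every $\infty$-efficient algorithm, there are an interdependent game and a player who can strictly increase their long-run utility by switching to another algorithm.*

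## III. Results

Throughout, player $j$ is the deviant, and the other, *compliant*, players follow $F$.

### A. Strategic Deviant: Fictitious Players

A compliant player cannot see how many players are responsible for their utility. The deviant can therefore act as a group.

For $B\subseteq\mathcal A_j$, let $G_B$ be the restriction of $G$ to $\mathcal A_B=B\times\mathcal A_{-j}$. Call a nonempty set $S\subseteq\mathcal A_B$ *recognizable* if membership of $a$ in $S$ is determined by $(a_j,U_j(a))$.

Fix such a set $S$, an integer $k\ge1$, and $\delta\in(0,1/2]$. Form a game $G'$ by replacing player $j$ with $k$ *fictitious players*. The first has action set $B$, and the others have action set $\{0,1\}$. Number their joint actions $x=(a_j,y)\in X=B\times\{0,1\}^{k-1}$ by a bijection $\iota:X\to\{0,\dots,|X|-1\}$. The profile $(x,a_{-j})$ *projects* to $a=(a_j,a_{-j})$. Each player $i\ne j$ receives $U_i(a)$, and each fictitious player receives
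$$V(x,a_{-j})=(1-\delta)\mathbf 1_S(a)+\delta\,\frac{\iota(x)+U_j(a)}{|X|}.\tag{1}$$

**Lemma 2.** *Suppose that $G_B$ is interdependent.*

*(a) The game $G'$ is interdependent and has $N-1+k$ players.*

*(b) For every $F$, player $j$ has an algorithm under which play in $G$ is distributed as the projection of self-play of $F$ in $G'$.*

*(c) If $\max_SW_{-j}>\max_{\mathcal A_B}W_{-j}-k$ and $\delta$ is small enough, then every welfare maximizer of $G'$ projects into $S$.*

*Proof.* (a) The value $V$ lies in $[0,\delta)$ off $S$ and in $[1-\delta,1)$ on $S$. These intervals are disjoint, so $V$ determines $\iota(x)+U_j(a)$, and hence both $x$ and $U_j(a)$.

Fix a profile and a nonempty proper subset $\mathcal I$ of the players of $G'$. Suppose that $\mathcal I$ contains some but not all fictitious players. Then it can change $x$, and this changes the utility of a fictitious player outside $\mathcal I$.

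Otherwise, $\mathcal I$ corresponds to a nonempty proper subset of $\mathcal N$, with $j$ standing for all the fictitious players. In $G_B$, this subset has a move that changes the utility of an outside player $i$. The same move changes $U_i$ in $G'$ if $i\neq j$, and it changes $V$ if $i=j$.

(b) Player $j$ runs $k$ independently randomized copies of $F$ and plays the action of the first. After observing $U_j(a)$, they compute (1), which is possible because $S$ is recognizable, and pass this value to every copy. By induction on $t$, the compliant players and the copies have the same joint history distribution as in $G'$.

(c) The welfare $W'$ of $G'$ satisfies
$$W'\ge W_{-j}+k(1-\delta)\ \text{ on }S,\qquad W'<W_{-j}+k\delta\ \text{ off }S.\tag{2}$$
The claim follows for small $\delta$. ∎

**Theorem 3.** *Let $G$ be any $N$-player interdependent game and $j$ any player. Suppose that either*

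*(i) $F$ is $M$-efficient with $M\ge2N-2$, or*

*(ii) $F$ is $\rho$-efficient with $\sup_L L\rho_L=\infty$.*

*Then player $j$ has an algorithm that leads the players to the maximizers of $U_j$. If $G$ is generic, then for every $a\in\mathcal A$, player $j$ has an algorithm that leads them to $a$.*

*Proof.* Take $B=\mathcal A_j$. Let $S$ be the set of maximizers of $U_j$ or, in the generic case, the prescribed singleton. In both cases $S$ is recognizable.

Under (i), take $k=N-1$. Since $0\le W_{-j}<N-1$, Lemma 2(c) applies. The game $G'$ is interdependent and has $2N-2\le M$ players, so $F$ leads to its welfare maximizers. Lemma 2(b) completes this case.

Under (ii), choose $L$ with $L\rho_L\ge2N$, and take $k=L-N+1$ and $\delta=1/(2k)$. Then $G'$ has $L$ players, and $\max W'\ge k-\frac12$ by (2). Thus $F$ leads to profiles with
$$W'\ge\rho_L\left(k-\tfrac12\right)\ge L\rho_L-N\ge N.$$
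Off $S$, (2) gives $W'<N-\frac12$. These profiles therefore project into $S$, and Lemma 2(b) applies again. ∎

The hypothesis of Theorem 1 is the case $M=\infty$ of (i). Because Lemma 2(b) is an identity of distributions, the deviant also inherits any stronger mode of convergence that $F$ has.

Under (i), Theorem 3 identifies the games in which $F$ is incentive compatible: they are exactly those in which one profile maximizes every player's utility. In such a game, self-play already gives each player $u_i^*$. In any other game, the long-run utilities in self-play sum to at most $\max W$, so some player gains at least $(\sum_iu_i^*-\max W)/N>0$ by deviating.

**Example 1** (Rescaling Is Not Enough). Let $N\ge3$ and $\mathcal A_i=\{0,1\}$. Write $\mathbf 0$ for the all-zero profile and $e_i$ for the profile in which only player $i$ plays $1$, with indices modulo $N$. For each $j$, set
$$U_j(\mathbf 0)=1-\frac1N,\qquad U_j(e_{j+1})=1-\frac1{2N},$$
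and set all other utilities to zero. Let $G$ be any generic game sufficiently close to this one.

The unique welfare maximizer is $\mathbf 0$, and the only profile that player $j$ prefers to it is $e_{j+1}$. Since $(N-1)(1-1/N)=N-2+1/N$, we have
$$W_{-j}(\mathbf 0)-W_{-j}(e_{j+1})>N-2\ge1.\tag{3}$$
No rescaling of player $j$'s utility within $[0,1)$ can make up this difference, so the deviation used to prove Theorem 1 gains nothing here. With $N-1$ fictitious players, the deviant obtains $e_{j+1}$.

### B. Strategic Deviant: Unknown Game and Unknown Algorithm

The deviation above depends on both $F$ and $G$. Against ergodic algorithms, both dependencies can be removed.

A *controller* is a machine for $\mathcal A_j$ with finitely many states and rational probabilities, which reads a utility $u$ only through $\lfloor du\rfloor$ for some positive integer $d$. Up to renaming states, there are countably many controllers $K_1,K_2,\dots$.

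The *universal deviation*, written $\mathtt{UD}$, proceeds in stages $s=1,2,\dots$. Stage $s$ consists of $s^2$ blocks of $s$ steps, and it begins with $D(1)=\dots=D(s)=0$.

**Action selection:** At the start of a block, draw $m\in\{1,\dots,s\}$ with probability $p(m)$ proportional to $\exp(-s^{-3/2}D(m))$. Run $K_m$ from its initial state for the whole block.

**State update:** Let $\lambda$ be one minus the average utility in the block. Add $\lambda/p(m)$ to $D(m)$.

**Proposition 4.** *Fix $G$ and $\varepsilon$, and let $F$ be finite-state. Let $K$ be a machine for player $j$ with a finite state set $\mathcal Z_j$, defined for utilities in $\mathcal U_j$. Suppose that the chain on $\prod_i\mathcal Z_i$ induced by $K$ and $F$ has a unique stationary distribution, under which player $j$'s expected utility is $w$. If player $j$ follows $\mathtt{UD}$, then*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,U_j(a(t))\ge w .$$

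Proposition 4 is proven in Appendix A. It allows $\mathtt{UD}$ to match the fictitious players without being told how to simulate them.

**Theorem 5.** *Under the hypotheses of Theorem 3, suppose also that $F$ is ergodic. If player $j$ follows $\mathtt{UD}$, then the players are led to the maximizers of $U_j$.*

*Proof.* Fix $\varepsilon$ and consider the deviation in Theorem 3, with $S$ the set of maximizers of $U_j$. It is a machine whose state lists the states of the $k$ copies. Indeed, the hidden actions $y$ do not affect $U_j$, so they can be drawn as part of the state update. On action-utility pairs that no profile produces, let the state stay unchanged.

Since $B=\mathcal A_j$, each compliant player has the same set $\mathcal U_i$, and hence the same set $\mathcal Z_i$, in $G$ and $G'$. The joint chain is therefore the self-play chain of $F$ in $G'$, which has a unique stationary distribution. By Theorem 3, player $j$'s stationary expected utility tends to $u_j^*$ as $\varepsilon\to0$.

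Proposition 4 now gives $\Lambda^-(U_j)=u_j^*$ under $\mathtt{UD}$. As $\mathcal A$ is finite, the players are led to the maximizers of $U_j$. ∎

The next example shows that ergodicity cannot simply be dropped.

**Example 2** (An Unforgiving Algorithm). Consider any parameter-free deviation for player $1$. Choose a generic $2\times2$ game in which, with positive probability, its first action is not the one in player $1$'s favorite profile. Suppose that player $2$ plays uniformly at random. If the deviant almost surely never changes action, then the same holds against every opponent, and the deviation fails.

Otherwise, it changes action at some time $t\geq2$ with probability $p>0$. Let $F$ play uniformly at random for $t-1$ steps and then repeat its last action. If its utility changes at that step, $F$ plays uniformly forever. If not, it starts an $\infty$-efficient algorithm. Then $F$ is $\infty$-efficient, but the deviant's favorite profile has long-run frequency at most $1-p/2$.

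### C. Strategic Deviant: The Limits of Capture

We now construct an algorithm that concedes as little as possible to the deviant. Its basic operation is a *poll*, a block of steps that each player enters with a baseline action, a baseline utility, and a mood.

- A *content* player plays the baseline action and becomes discontent upon receiving any utility other than the baseline utility.
- A *discontent* player stays discontent and plays uniformly at random. In the first step of the poll, the baseline action is excluded from this draw.

A player *hears* the poll if they are discontent after its last utility is received.

Fix $M$ and a cap $\kappa\in(0,\infty]$. Let $n=\lceil1/\varepsilon\rceil$, and write $[n]=\{1,\dots,n\}$. Under the *roll-call* algorithm $\mathtt{RC}(M,\kappa)$, player $i$ cycles through five phases.

1. **Synchronize** ($n$ steps). Erase all memory. Play uniformly at random for $n-1$ steps, then repeat the last action. If the last two utilities differ, restart this phase. Otherwise, use this action and utility as the baseline in phases 3 and 4.

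2. **Sample** ($n^2$ steps). Play uniformly at random, and record the pairs $(a_i^s,u_i^s)$ for $s\in[n^2]$. A utility is *familiar* if it occurs at least $n$ times in this record.

3. **Call the roll** ($n$ polls of $n$ steps). Draw a name $r_i\in[n]$ uniformly. Enter poll $r$ discontent if and only if $r=r_i$. Let $R_i$ be the set of polls heard.

4. **Report** (one poll of $n$ steps for each $(r,s,l)\in[n]\times[n^2]\times[n^2-n]$, in a fixed order). Enter discontent if and only if $r=r_i$ and $u_i^s\ge l/n^2$. Define the score
$$\sigma_i(s)=n^{-2}\,\bigl|\{(r,l):r\in R_i\text{ and poll }(r,s,l)\text{ was heard}\}\bigr| .$$
Let $s_i$ be the first maximizer of $\min\{\sigma_i(s),\kappa\}$.

5. **Commit** (one poll of $n^7+1$ steps, with baseline $(a_i^{s_i},u_i^{s_i})$). Enter discontent, or *object*, if and only if at least one of the following holds:
   - $|R_i|>M$;
   - a poll $(r_i,s,l)$ was entered content but was heard;
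   - the baseline utility from phase 1, or some utility received in phases 2–4, is not familiar.

At each step of phases 2–5, the player *trembles* with probability $n^{-8}$, replacing the prescribed action by a uniformly random one.

In a generic game, a deviant can add signals but cannot erase them. They can claim the $M-N+1$ spare places on the roll, but they cannot alter a compliant player's report without provoking an objection.

To state the guarantee, let $W^*(b)=\max_{a_{-j}}W_{-j}(b,a_{-j})$, and define the *loss*
$$\ell_j(a)=\min_{b\in\mathcal A_j\setminus\{a_j\}}\max\{W^*(a_j),W^*(b)\}-W_{-j}(a).$$
This is the residual welfare forgone at $a$ when the deviant reveals only $a_j$ and one other action, which they need in order to signal. Let
$$\mathcal E_j=\{a:\ a\text{ is residual-welfare-maximizing, or }\ \ell_j(a)<M-N+1\}.$$

In parts (b) and (c) below, the deviant's strategy is unrestricted. It may use the game and the entire past, including the other players' states, but not their current random draws.

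**Proposition 6.** *Let $G$ be an interdependent game with $N\le M$ players.*

*(a) The algorithm $\mathtt{RC}(M,\kappa)$ is finite-state. Its self-play chain has a unique stationary distribution, and self-play leads to the maximizers of $\min\{W,\kappa\}$.*

*(b) Suppose that $G$ is generic and the compliant players follow $\mathtt{RC}(M,\infty)$. For every strategy of player $j$ and every $h:\mathcal A\to[0,1]$,*
$$\Lambda^+(h)\le\max\Bigl\{\max_{a\in\mathcal E_j}h(a),\ \max_{a_j}\frac1{|\mathcal A_{-j}|}\sum_{a_{-j}}h(a_j,a_{-j})\Bigr\}.$$

*(c) Suppose that $G$ is generic, $\min W_{-j}>\kappa$, and the compliant players follow $\mathtt{RC}(M,\kappa)$. For every strategy of player $j$ and every $a\in\mathcal A$, we have $\Lambda^+(\mathbf 1_{\{a\}})\le2/|\mathcal A_{-j}|$.*

Proposition 6 is proven in Appendices B and C. Together with Lemma 2, it determines exactly what a deviant can count on.

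**Theorem 7.** *Let $G$ be a generic game with $N\le M$ players. Player $j$ can lead the players to a profile $a$ against every $M$-efficient algorithm if and only if $a\in\mathcal E_j$.*

*Proof.* Suppose that $\ell_j(a)<M-N+1$, and let $b$ attain the minimum in the definition of $\ell_j(a)$. Apply Lemma 2 with $B=\{a_j,b\}$, $S=\{a\}$, and $k=\min\{M-N+1,N-1\}$. The condition in part (c) holds because also $\ell_j(a)<N-1$, and $G'$ has at most $M$ players. This covers every profile when $N=2$.

Suppose next that $N\ge3$ and $a$ is residual-welfare-maximizing. Let player $j$ always play $a_j$. The others then face an $(N-1)$-player game with injective utilities, whose unique welfare maximizer is $a_{-j}$. They are therefore led to it.

Conversely, suppose that $a\notin\mathcal E_j$. The algorithm $\mathtt{RC}(M,\infty)$ is $M$-efficient by Proposition 6(a), and part (b) gives $\Lambda^+(\mathbf 1_{\{a\}})\le1/|\mathcal A_{-j}|\le1/2$. ∎

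Our last result shows that neither threshold in Theorems 3 and 5 can be improved.

**Theorem 8.** *(a) If $N\le M<2N-2$, there are an ergodic $M$-efficient algorithm and a nonempty open set of $N$-player games in which no player obtains their highest utility in self-play, yet no player can gain by any deviation.*

*(b) If $\sup_LL\rho_L<\infty$, there are an ergodic $\rho$-efficient algorithm and a generic game in which no deviant can lead the players to the deviant's favorite profile.*

*Proof.* (a) Here $N\ge3$. Use $\mathtt{RC}(M,\infty)$ and the games of Example 1. Self-play leads to $\mathbf 0$.

Player $j$ takes the same action in $\mathbf 0$ and $e_{j+1}$. By (3), $e_{j+1}$ is not residual-welfare-maximizing, and $\ell_j(e_{j+1})>N-2\ge M-N+1$. Thus $e_{j+1}\notin\mathcal E_j$, and $U_j\le U_j(\mathbf 0)$ on $\mathcal E_j$.

Before the perturbation, player $j$'s utility against uniform play is at most $2/2^{N-1}\le1/2$, whereas $U_j(\mathbf 0)\ge2/3$. The strict inequality between these two quantities survives a small perturbation. Proposition 6(b) therefore gives $\Lambda^+(U_j)\le U_j(\mathbf 0)$ for every deviation.

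(b) Let $\kappa=\sup_LL\rho_L$. In an $N$-player game, every maximizer of $\min\{W,\kappa\}$ has welfare at least $\min\{\max W,\kappa\}\ge\rho_N\max W$. Hence $\mathtt{RC}(\infty,\kappa)$ is ergodic and $\rho$-efficient.

Take $N\ge3$ with $N-1>\kappa$, and a generic game whose utilities are so close to $1$ that $\min W_{-j}>\kappa$ for all $j$. By Proposition 6(c), no profile can have long-run frequency above $1/2$. ∎

The algorithm of [4] can be exploited even when $N\le c<2N-2$, by [10, Proposition 5]. Theorem 8(a) shows that this weakness is not shared by all algorithms with the same efficiency guarantee.

## IV. Conclusion

A completely uncoupled algorithm that maximizes welfare in all interdependent games can be captured by any one of its players, in every such game. If the algorithm is ergodic, a fixed, uninformed learner is enough to capture it. The cause is that an algorithm which accommodates additional players also accommodates fictitious ones. A bound $M$ on the number of players can prevent capture in some $N$-player games exactly when $M<2N-2$.

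Our results are asymptotic, and we have not optimized convergence times. The memory of the roll-call algorithm grows as $\varepsilon\to0$. It remains open whether the same protection is possible on a state space that does not depend on $\varepsilon$, and how Theorem 7 extends to games with ties.

## Appendix

### A. Proof of Proposition 4

Fix $\gamma>0$. In a finite chain with a unique stationary distribution, the time-averaged distributions converge to it from every initial state. Hence there is an $H$ such that, from every joint state, $K$ earns an expected average utility of at least $w-\gamma$ over $H$ steps.

Choose $d$ so that $u\mapsto\lfloor du\rfloor$ is injective on $\mathcal U_j$. The finitely many $H$-step expectations are polynomials in the probabilities that define $K$. Approximating these probabilities by rationals gives a controller $K_{m^\circ}$ that earns at least $w-2\gamma$ on average over $H$ steps, again from every joint state.

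Whatever player $j$ does, each compliant player's state remains in $\mathcal Z_i$. Splitting a block into segments of length $H$, we see that running $K_{m^\circ}$ for a block of length $s$ earns an expected average of at least $w-2\gamma-H/s$, conditional on any past.

Consider a stage $s\ge m^\circ$, and put $\eta=s^{-3/2}$. Let $p_q$, $m_q$, and $\lambda_q$ be the distribution, the choice, and the value of $\lambda$ in block $q$. Let $\Phi_q=\sum_m e^{-\eta D(m)}$ after $q$ blocks. We follow the standard analysis of [14]. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln(1+x)\le x$ give
$$\ln\frac{\Phi_q}{\Phi_{q-1}}\le-\eta\lambda_q+\frac{\eta^2}{2p_q(m_q)} .$$
Now $\Phi_0=s$, and at the end of the stage $\Phi_{s^2}\ge e^{-\eta D(m^\circ)}$. Summing over $q$ yields
$$\sum_q\lambda_q\le D(m^\circ)+\frac{\ln s}\eta+\frac\eta2\sum_q\frac1{p_q(m_q)} .$$

Conditional on the past, $1/p_q(m_q)$ has mean $s$. The mean increment of $D(m^\circ)$ equals the conditional mean of $\lambda_q$ given $m_q=m^\circ$, which is at most $1-w+2\gamma+H/s$. The expected average utility in stage $s$ is therefore at least
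$$w-2\gamma-\frac Hs-\frac{\ln s+1/2}{\sqrt s}.$$
Stage $s$ has length $s^3$, a vanishing fraction of the time that precedes it. The lower limit of the expected time averages is thus at least $w-2\gamma$, and $\gamma$ was arbitrary. ∎

### B. Proof of Proposition 6(a)

Call one pass through phases 2–5 a *round*. Phases 2–4 last $2n^2+n^6-n^5\le n^6$ steps and contain at most $n^5$ polls. A round therefore lasts at most $2n^7$ steps, and it contains a tremble with probability at most $2N/n$. The total length $P$ of the five phases satisfies $P\equiv1\pmod n$.

**Ergodicity.** A player's state consists of a clock $\tau_i\in\{0,\dots,P-1\}$, the record since phase 1 last began, and their name once it is drawn. The algorithm is thus finite-state. We show that the joint initial state is accessible from every joint state, which implies that the stationary distribution is unique.

Call a player with $\tau_i=n-1$ a *tester*. After one step from any joint state, every tester remembers their action and utility from the actual previous step. Testers repeat that action, and all other players choose every action with positive probability. Two kinds of move therefore have positive probability:

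- The previous profile is repeated, and nobody restarts.
- If the testers form a nonempty proper subset of $\mathcal N$, the other players change the utility of at least one tester, who then restarts. This move exists by interdependence.

Since $n$ is invertible modulo $P$, we can define $d_i\in\{0,\dots,P-1\}$ by $\tau_i-\tau_1\equiv nd_i\pmod P$. Use the second move whenever there are testers and player $1$ is not among them. Use the first move otherwise.

Player $1$ then never restarts. Any player who restarts has $d_i\ne0$, and their clock moves to $0$ instead of $n$, which lowers $d_i$ by one. While some $d_i$ is nonzero, a restart occurs within $P$ steps. Hence all clocks eventually agree. Continuing with the first move brings them to $0$ together, at which point all memory is erased.

**Efficiency.** From the initial state, everyone tests simultaneously, so nobody restarts. Play consists of independent, identically distributed cycles of length $P$, and the baselines in phases 3 and 4 come from a common profile.

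First suppress trembles. If nobody enters a poll discontent, nobody hears it. Suppose instead that someone does. From the second step on, as long as some player is content, interdependence implies that the discontent set grows with probability at least $1/|\mathcal A|$ per step. Hence everyone hears an $n$-step poll except with probability at most $N(1-1/|\mathcal A|)^{\lfloor(n-1)/N\rfloor}$.

Two names coincide with probability at most $N^2/n$. Splitting the sample into $n$ groups of $n$ steps shows that some profile occurs fewer than $n$ times with probability at most $n|\mathcal A|(1-1/|\mathcal A|)^n$.

By a union bound, with probability tending to $1$, a round has all of the following properties:

- Nobody trembles, and the names are distinct.
- Every profile is sampled at least $n$ times.
- Each poll in phases 3 and 4 is heard by everyone if someone enters it discontent, and by nobody otherwise.

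In such a round, each $R_i$ is the set of the $N\le M$ names, and nobody objects. Let $a^s$ be the $s$th sampled profile. Once $n$ is so large that all utilities are at most $1-1/n$, all players compute the same score,
$$\sigma(s)=n^{-2}\sum_i\lfloor n^2U_i(a^s)\rfloor\in\bigl(W(a^s)-N/n^2,\ W(a^s)\bigr].$$
Since $\mathcal A$ is finite, for large $n$ they select a common maximizer of $\min\{W,\kappa\}$. They play it throughout phase 5, which occupies a fraction of the cycle tending to $1$. ∎

### C. Proof of Proposition 6(b) and (c)

Fix any strategy of player $j$. Since utilities are injective, a compliant player's utility changes between two steps exactly when the profile does. The compliant players therefore restart phase 1 together, and their clocks always agree.

**Good rounds.** Call a round *good* if it has the following properties:

- No compliant player trembles, and the compliant players' names are distinct.
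- Every action $b$ that player $j$ uses at least $n$ times in the sample occurs there together with every $a_{-j}\in\mathcal A_{-j}$.

At each sampling step, the compliant joint action is uniform and independent of the past and of player $j$'s current action. The probability that $b$ is used $n$ times and its first $n$ uses all miss a given $a_{-j}$ is thus at most $(1-1/|\mathcal A_{-j}|)^n$. Conditional on any past, a round fails to be good with probability at most
$$\beta_n=\frac{2N+N^2}{n}+|\mathcal A|\Bigl(1-\frac1{|\mathcal A_{-j}|}\Bigr)^n,$$
which tends to $0$.

In a good round, a compliant player hears a poll in phase 3 or 4 if and only if some profile other than the baseline profile is played during it. For a player who enters content, this follows from injectivity. A player who enters discontent produces such a profile in the first step. Thus the compliant players share the same roll $R$, score $\sigma$, and selected index $s^*$, and $R$ contains all their names.

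**The selected profile.** Consider a good round in which no compliant player objects. Let $n>N$ be so large that all utilities are at most $1-1/n$.

Because nobody objects, the name of compliant player $i$ contributes exactly $n^{-2}\lfloor n^2U_i(a^s)\rfloor$ to $\sigma(s)$. Let $k'\le M-N+1$ be the number of other names in $R$. Each of them contributes between $0$ and $1-1/n$, so
$$W_{-j}(a^s)-\frac N{n^2}\le\sigma(s)\le W_{-j}(a^s)+k'\Bigl(1-\frac1n\Bigr).\tag{4}$$

Let $B$ consist of player $j$'s action in the baseline profile and all their actions in phases 2–4. Every profile played at those steps gave a familiar utility, so by injectivity it was sampled at least $n$ times. Since the round is good, all of $B\times\mathcal A_{-j}$ was sampled.

We claim that if $\kappa=\infty$ and $n$ is large, then $a=a^{s^*}$ lies in $\mathcal E_j$. This is immediate if $M=\infty$, so assume that $M$ is finite.

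If $|B|=1$, player $j$ never leaves their baseline action, so $k'=0$. By (4), $a_{-j}$ maximizes $W_{-j}(a_j,\cdot)$ up to $N/n^2$. For large $n$, it is an exact maximizer.

If $|B|\ge2$, choose $b\in B\setminus\{a_j\}$. Comparing $s^*$ with the samples in $\{a_j,b\}\times\mathcal A_{-j}$ and using (4) gives
$$\ell_j(a)\le(M-N+1)\Bigl(1-\frac1n\Bigr)+\frac N{n^2}<M-N+1 .$$
This proves the claim.

**Counting steps.** Call a step *random* if the compliant players' states prescribe uniform play on their full action sets. Call a step *committed* if it lies in phase 5 of a good round without objections and the selected profile is played. Call a step *exceptional* if it is neither.

Phase 5 of a good round has at most one exceptional step. If someone objects, all compliant players are discontent after its first step. Otherwise, the selected profile is played until player $j$ first departs from it, and all compliant players are discontent after that step.

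A good round thus has at most $n^6+1$ exceptional steps, and any other round has at most $2n^7$. In phase 1, only the last step can be exceptional. At most $T/n^7+1$ rounds begin in the first $T$ steps. As $T\to\infty$, the expected fraction of exceptional steps therefore has upper limit at most
$$\frac1n+\frac{n^6+1}{n^7}+2\beta_n,\tag{5}$$
which tends to $0$ as $\varepsilon\to0$.

**Part (b).** Let $h_1$ and $h_2$ be the two terms in the asserted maximum, in order. At a committed step, $h(a(t))\le h_1$ by the claim. Whether a step is random is determined by the past, and at a random step the conditional expectation of $h(a(t))$ is at most $h_2$. Consequently,
$$\mathbb E\,h(a(t))\le\max\{h_1,h_2\}+\Pr(t\text{ is exceptional}).$$
Averaging over $t$ and applying (5) proves (b).

**Part (c).** For large $n$, (4) gives $\sigma(s)\ge\kappa$ for every $s$ in a good round without objections, so $s^*=1$. A given profile $a$ can then be played at a committed step only if the first sample of that round has compliant part $a_{-j}$. This has conditional probability $1/|\mathcal A_{-j}|$ in each round.

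The expected number of committed steps up to time $T$ at which $a$ is played is thus at most $(T/n^7+1)(n^7+1)/|\mathcal A_{-j}|$. Random steps contribute at most $T/|\mathcal A_{-j}|$ further plays of $a$ in expectation. Together with (5), this gives $\Lambda^+(\mathbf 1_{\{a\}})\le2/|\mathcal A_{-j}|$. ∎
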